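# The Optimal GFlowNet on Permutations Is an Interrupted Sort

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-flow Generative Flow Networks (GFlowNets) solve optimal transport (OT) problems on graphs. One of their benchmarks uses adjacent swaps to transport a uniform permutation of $n$ elements to the distribution proportional to $\theta^{\mathrm{fix}}$, where $\mathrm{fix}$ counts fixed points. Its optimum has been computed for $n=4,8$ and is regarded as intractable for $n=20$. We solve it exactly for every $n$ and every $\theta\ge 1/2$, with an explicit optimal policy. For $\theta\ge1$, a randomized sorting algorithm stopped at a random time is optimal. This yields a correlation inequality for the weak order on permutations. For $\theta<1$, the dual solution is a different statistic, which depends on the parities of the steps of the same algorithm. For every fixed $\theta\ge0$ the cost is
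$$\frac{(n+1)|\theta-1|}{6}+\frac{(\theta-1)^2}{12}+O(1/n).$$
The optimum of the $n=20$ benchmark is $2.3056$, whereas the most accurate reported sampler uses $4.436$ swaps on average.

## 1 Introduction

GFlowNets (Bengio et al., 2021) sample discrete objects by walking on a graph. When the graph has cycles, the expected length of the walk must also be controlled (Brunswic et al., 2024; Morozov et al., 2025). Maksimov et al. (2026) showed that, for a prescribed initial distribution, minimizing this length is a Kantorovich problem with the graph distance as cost.

Their largest experiment takes place on the symmetric group, with adjacent transpositions as moves. The source is uniform and the reward is proportional to $\theta^{\mathrm{fix}(\sigma)}$ with $\theta=e^{1/2}$. This is the fixed-point-biased distribution (see Chelikavada & Panzo, 2023). They obtain reference costs from an exact solver for $n=4$ and $n=8$, and have no reference for $n=20$.

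We ask a structural question about this task: *does an optimal policy ever make a swap that creates an inversion?* There are two reasons to think that it might. The reward is not monotone, since the swap $231\to321$ creates both an inversion and a fixed point. Moreover, the relevant order is the weak order, for which the Harris–Kleitman correlation inequality fails (Johnson et al., 2020).

The closest combinatorial results give the mean number of inversions in a conjugacy class (Campion Loth et al., 2023) or given the number of fixed points (Pinsky, 2025). Such means bound the transport cost from below, but they provide no coupling. We show that this bound is exact for $\theta\ge1$, and that it falls short by $(1-\theta)^2/6+o(1)$ for $\theta<1$.

Our contributions are the following.

1. For $\theta\ge1$ we prove that no optimal policy creates an inversion, and we give the optimal cost and an optimal policy for all $n$ (Theorem 3.5). As a consequence, the factorial moments of $\mathrm{fix}$ are nondecreasing on every lower set of the weak order (Corollary 3.6).
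2. For $\theta<1$ we construct a different dual potential. It gives the exact cost and certifies an explicit optimal policy when $\theta\ge1/2$. For smaller $\theta$, including derangements, it gives the cost to within $1/n$ (Theorem 3.7).

## 2 Background

### 2.1 Minimum-flow GFlowNets

Let $\mathcal L$ and $\mathcal R$ be distributions on a finite connected graph whose edges can be used in both directions. The minimum-flow problem is
$$\min_{\mathcal F\ge0}\ |\mathcal F|:=\sum_{\sigma\to\sigma'}\mathcal F(\sigma\to\sigma')\quad\text{s.t. the net inflow of $\mathcal F$ at each $\sigma$ is }\mathcal R(\sigma)-\mathcal L(\sigma).\tag{1}$$
Its value $\mathrm{OT}^\star$ is the Kantorovich cost for the graph distance. An optimal flow defines a policy that starts from $\mathcal L$ and, at $\sigma$, moves to $\sigma'$ or stops with probabilities proportional to $\mathcal F(\sigma\to\sigma')$ and $\mathcal R(\sigma)$. The endpoints of its trajectories form an optimal coupling (Maksimov et al., 2026, Theorem 3.2).

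Write $\mu(\pi)$ for the mean of a function $\pi$ under $\mu$. Suppose that $\pi$ changes by $\pm1$ along every edge. Summing its increments against a feasible flow gives
$$|\mathcal F|=\mathcal R(\pi)-\mathcal L(\pi)+2\sum_{\sigma\to\sigma':\ \pi(\sigma')<\pi(\sigma)}\mathcal F(\sigma\to\sigma').\tag{2}$$
Hence a feasible flow along which $\pi$ only increases is optimal.

### 2.2 The permutation environment

Let $n\ge2$. States are permutations in $\mathrm S_n$, and edges swap two neighboring entries. We write $\mathrm{Fix}(\sigma)$ for the set of fixed points, $\mathrm{fix}(\sigma)$ for its size, and $\mathrm{inv}(\sigma)$ for the number of inversions.

A *down edge* $(\rho,p)$ swaps entries $\rho(p)>\rho(p+1)$, and so lowers $\mathrm{inv}$ by one. In the *weak order*, $\sigma'\preceq\sigma$ if $\sigma'$ can be reached from $\sigma$ by down edges. We identify a real function $J$ on down edges with the flow that sends $|J(e)|$ along $e$ if $J(e)\ge0$, and against $e$ otherwise.

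The source $\mathcal L$ is uniform. For $\theta\ge0$, with $0^0=1$, put
$$t=\theta-1,\qquad Z_k=\sum_{i=0}^k\frac{t^i}{i!},\qquad \mathcal R_\theta(\sigma)=\frac{\theta^{\mathrm{fix}(\sigma)}}{n!\,Z_n}.$$

There are $n!/k!$ pairs $(\sigma,S)$ with $S\subseteq\mathrm{Fix}(\sigma)$ and $|S|=k$. In a uniform such pair, $\sigma$ has law
$$\mu_k(\sigma)=(\mathrm{fix}(\sigma))_k/n!,$$
where $(x)_k$ is the falling factorial. Thus $\mu_0=\mathcal L$, and $\mu_{n-1}=\mu_n$ is the point mass at the identity. The binomial theorem confirms the normalization of $\mathcal R_\theta$ and gives
$$\mathcal R_\theta=\sum_{k=0}^n\frac{t^k}{k!\,Z_n}\,\mu_k,\qquad \mathcal R_\theta-\mathcal L=\sum_{k=0}^{n-2}T_k\,(\mu_{k+1}-\mu_k),\qquad T_k:=1-\frac{Z_k}{Z_n}.\tag{3}$$

## 3 Sorting and Optimal Transport

### 3.1 An explicit feasible flow

**Definition 3.1.** An *exchange* of $\sigma$ is a pair of positions $a<b$ such that
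$$\sigma(a)\ge b,\qquad \sigma(b)\le a,\qquad \sigma(c)=c\ \text{ for } a<c<b.$$
Its *length* is $b-a$, and performing it swaps the entries at $a$ and $b$. Its *route* does this by adjacent swaps: the entry $\sigma(a)$ moves right to position $b$, and then the entry $\sigma(b)$ moves left to position $a$. For $S\subseteq\mathrm{Fix}(\sigma)$, we call it an *$S$-exchange* if $S$ contains every $c$ with $a<c<b$.

Since $\sigma(a)>\sigma(b)$ and every such $c$ lies strictly between these two values, a route consists of $2(b-a)-1$ down edges. Exchanges of length one are the "happy swaps" of token swapping on a path (see Biniaz et al., 2019).

Let $\mathrm{out}_S(\sigma)$ and $\mathrm{in}_S(\sigma)$ count the $S$-exchanges that start and end at $\sigma$, respectively.

**Lemma 3.2.** *If $S\subseteq\mathrm{Fix}(\sigma)$ and $|S|=k\le n-1$, then*
$$\mathrm{in}_S(\sigma)-\mathrm{out}_S(\sigma)=\mathrm{fix}(\sigma)-k-1.$$

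*Proof.* Delete $S$ and relabel in increasing order, obtaining $\omega\in\mathrm S_N$ with $N=n-k$. The $S$-exchanges become the exchanges of length one.

Let $A_p=\mathbb I[\omega(p)>p]$ and $B_p=\mathbb I[\omega(p+1)\le p]$. An exchange $(p,p+1)$ starts at $\omega$ exactly when $A_pB_p=1$. It ends at $\omega$ exactly when $(1-A_p)(1-B_p)=1$. The difference of the two counts is therefore
$$\sum_{p=1}^{N-1}(1-A_p-B_p)=(N-1)-(N-\mathrm{fix}(\omega))=\mathrm{fix}(\sigma)-k-1.\qquad\square$$

Given real numbers $\gamma_0,\dots,\gamma_{n-2}$, define $J^\gamma$ by sending $\gamma_{|S|}$ along the route of every $S$-exchange of every pair $(\sigma,S)$. An exchange of length $j+1$ of a permutation with $j+m$ fixed points then carries the total weight
$$w^\gamma(j,m)=\sum_{i=0}^m\binom mi\gamma_{j+i}.\tag{4}$$
Here $j+m\le n-2$, because $a$ and $b$ are not fixed.

**Proposition 3.3.** *The net inflow of $J^\gamma$ is $\sum_k\gamma_k\frac{n!}{k!}(\mu_{k+1}-\mu_k)$. In particular, the choice $\gamma_k=k!\,T_k/n!$ gives a flow $J_\theta$ that is feasible in (1) for $\mathcal R=\mathcal R_\theta$.*

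*Proof.* Let $f=\mathrm{fix}(\sigma)$. By Lemma 3.2, the sets of size $k$ contribute
$$\gamma_k\binom fk(f-k-1)=\gamma_k\,\frac{(f)_{k+1}-(f)_k}{k!}$$
at $\sigma$. The second claim follows from (3). $\square$

Each edge lies on at most $n^2$ routes, which are listed in Appendix A.2. By (4), the policy of $J_\theta$ can therefore be evaluated at any state with polynomially many arithmetic operations.

**Lemma 3.4.** *Suppose that every exchange of length $\ell$ lowers a function $\Psi$ by $\psi(\ell)$. Then for $0\le k\le n-2$,*
$$\mu_k(\Psi)-\mu_{k+1}(\Psi)=\frac{n-k+1}{6}\,\mathbb E\,\psi(1+G),$$
*where $G\in\{0,\dots,k\}$ satisfies $\mathbb P(G\ge j)=(k)_j/(n)_j$ and $\mathbb EG=k/(n-k+1)$.*

*Proof.* By Proposition 3.3, the left side is $k!/n!$ times the sum of $\psi(\text{length})$ over all $S$-exchanges with $|S|=k$.

Put $N=n-k$. Such an exchange is specified by $S$, an index $p<N$, and a permutation $\omega\in\mathrm S_N$ with $\omega(p)>p\ge\omega(p+1)$. The number of pairs $(p,\omega)$ is
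$$\sum_{p=1}^{N-1}p(N-p)(N-2)!=\frac{(N+1)!}{6}.$$

Choosing $S$ amounts to distributing $k$ points among $N+1$ gaps, and the length is one plus the size of a specified gap. For uniform $S$, every gap size $G$ has mean $k/(N+1)$ and satisfies $\mathbb P(G\ge j)=\binom{n-j}{k-j}/\binom nk=(k)_j/(n)_j$. Finally, $\frac{k!}{n!}\binom nk\frac{(N+1)!}6=\frac{N+1}6$. $\square$

### 3.2 Rewarding fixed points

Consider the following algorithm.

> **Interrupted sort.** Draw $\sigma$ uniformly and set $S=\emptyset$. At each step, the options are the $S$-exchanges of $\sigma$ and the points of $\mathrm{Fix}(\sigma)\setminus S$. Choose one option uniformly. If it is an exchange, follow its route. If it is a point, add it to $S$. Let $\sigma_k$ be the permutation at the first moment when $|S|=k$.

**Theorem 3.5.** *We have $\sigma_0\succeq\sigma_1\succeq\dots\succeq\sigma_n$ and $\sigma_k\sim\mu_k$.*

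*Let $\theta\ge1$, and draw $K\in\{0,\dots,n\}$ independently with $\mathbb P(K=k)=t^k/(k!Z_n)$. Then $(\sigma_0,\sigma_K)$ is an optimal coupling of $\mathcal L$ and $\mathcal R_\theta$, the flow $J_\theta$ is optimal, and*
$$\mathrm{OT}^\star=\frac16\sum_{k=0}^{n-2}(n+1+k)\Big(1-\frac{Z_k}{Z_n}\Big).\tag{5}$$
*A feasible flow is optimal if and only if it never creates an inversion.*

*Proof.* 1. The algorithm uses only down edges. By Lemma 3.2, at a state with $|S|=k<n$ the number of options is
$$\mathrm{out}_S(\sigma)+\mathrm{fix}(\sigma)-k=1+\mathrm{in}_S(\sigma)\ge1.$$
Hence every $\sigma_k$ is defined, and the sequence is decreasing.

2. Suppose that $(\sigma,S)$ is a uniform pair when $|S|$ first equals $k<n$, and condition on $S$. We claim that during this stage each option at each permutation fixing $S$ is taken with probability exactly $1/(n-k)!$.

We use downward induction on $\mathrm{inv}(\sigma)$. The stage visits $\sigma$ at most once, either by starting there or through one of the $\mathrm{in}_S(\sigma)$ incoming exchanges. So it visits $\sigma$ with probability $(1+\mathrm{in}_S(\sigma))/(n-k)!$. Dividing by the number of options proves the claim.

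Every pair $(\sigma,S')$ with $|S'|=k+1$ arises from exactly $k+1$ sets $S$. The next stage therefore also starts from a uniform pair. By induction, $\sigma_k\sim\mu_k$ for all $k$.

3. By (3), $\sigma_K\sim\mathcal R_\theta$. The expected edge counts of the stopped algorithm thus form a feasible flow that uses only down edges. The same holds for $J_\theta$, since $T_k=\mathbb P(K>k)\ge0$. Identity (2) with $\pi=-\mathrm{inv}$ now proves all the optimality claims, and gives $\mathrm{OT}^\star=\mathcal L(\mathrm{inv})-\mathcal R_\theta(\mathrm{inv})$.

Lemma 3.4 with $\psi(\ell)=2\ell-1$ yields
$$\mu_k(\mathrm{inv})-\mu_{k+1}(\mathrm{inv})=\frac{n+1+k}{6}.\tag{6}$$
Together with (3), this proves (5). $\square$

The theorem has a consequence that does not mention transport.

**Corollary 3.6.** *Let $\sigma$ be uniform on a nonempty lower set $A$ of the weak order. Then*
$$1\le\mathbb E\,\mathrm{fix}(\sigma)\le\mathbb E\,(\mathrm{fix}(\sigma))_2\le\dots\le\mathbb E\,(\mathrm{fix}(\sigma))_n.$$

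*Proof.* The $k$-th factorial moment equals $\mu_k(A)/\mu_0(A)$. It is nondecreasing in $k$ because $\sigma_k\in A$ implies $\sigma_{k+1}\in A$. $\square$

For $A=\mathrm S_n$ all these moments equal one, so the inequalities are sharp. Other lower sets include the permutations with at most $m$ inversions, those with no decreasing subsequence of length $m$, and the linear extensions of a naturally labeled poset. In particular, a random linear extension of any naturally labeled poset has at least one fixed point on average.

### 3.3 Penalizing fixed points

For $\theta<1$ the mixture in (3) has alternating signs, and $\mathrm{inv}$ must be replaced by another potential.

Every $\sigma\ne\mathrm{id}$ has an exchange, by Lemma 3.2 with $S=\mathrm{Fix}(\sigma)$. Repeated exchanges therefore sort any permutation. Lemma A.1 shows that the multiset of their lengths $\ell_1,\ell_2,\dots$ does not depend on the choices made. Define
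$$\Phi(\sigma)=\sum_i\varphi(\ell_i),\qquad \varphi(\ell)=\begin{cases}\ell,&\ell\text{ odd},\\ \ell-1,&\ell\text{ even}.\end{cases}$$
For comparison, $\sum_i(2\ell_i-1)$ is $\mathrm{inv}(\sigma)$. The sum $\sum_i\ell_i$ is half of Spearman's footrule (Diaconis & Graham, 1977), also known as depth (Petersen & Tenner, 2015).

**Theorem 3.7.** *Let $0\le\theta<1$ and $V=\mathcal R_\theta(\Phi)-\mathcal L(\Phi)$. Then*
$$V=\frac16\sum_{k=0}^{n-2}(n+1-k)\Big(\frac{Z_k}{Z_n}-1\Big)\Big(1+2\sum_{1\le i\le k/2}\frac{(k)_{2i}}{(n)_{2i}}\Big).\tag{7}$$
1. *If $\theta\ge1/2$, then $J_\theta$ is optimal and $\mathrm{OT}^\star=V$.*
2. *If $\theta<1/2$ and $n\ge5$, then $V\le\mathrm{OT}^\star\le|J_\theta|\le V+1/n$.*

The routes that make up $J_\theta$ now carry weights of both signs. The proof, given in Appendix A.3, shows that for $\theta\ge1/2$ they cancel so that the remaining flow on every edge increases $\Phi$.

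**Corollary 3.8.** *For every fixed $\theta\ge0$,*
$$\mathrm{OT}^\star=\frac{(n+1)|\theta-1|}6+\frac{(\theta-1)^2}{12}+O(1/n).$$

*Proof.* Interchanging sums gives
$$\sum_{k=0}^{n-1}T_k=\frac{tZ_{n-1}}{Z_n},\qquad \sum_{k=0}^{n-1}kT_k=\frac{t^2Z_{n-2}}{2Z_n}.$$
The term $T_{n-1}$ and the differences $Z_{n-1}/Z_n-1$ and $Z_{n-2}/Z_n-1$ decay faster than any exponential. For $\theta\ge1$ the claim follows from (5).

For $\theta<1$, replacing the last bracket in (7) by $1$ changes the sum by at most $\sum_k|T_k|k^3/(6n)$. This is $O(1/n)$, since $|T_k|=O(1/(k+1)!)$. What remains is $-(n+1)t/6+t^2/12$, up to a superexponentially small error. $\square$

By (3) and (6), the potential $\mathrm{inv}$ gives only $(n+1)|t|/6-t^2/12+o(1)$ when $t<0$. So for $\theta<1$ and large $n$, every feasible flow must both create and remove inversions.

## 4 Comparison with Reported Experiments

Table 1 evaluates (5) at $\theta=e^{1/2}$. The other rows are taken from Table 2 of Maksimov et al. (2026), where $\lambda$ is the flow regularization coefficient. We trained no new models.

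**Table 1.** Expected number of swaps.

| | $n=4$ | $n=8$ | $n=20$ |
|---|---|---|---|
| Exact optimum (5) | **0.56747** | **1.00815** | **2.30559** |
| Reported solver value | 0.567 | 1.008 | unavailable |
| Learned, $\lambda=10^{-2}$ | 0.557 | 1.010 | 4.436 |
| Learned, $\lambda=10^{-1}$ | 0.445 | 0.645 | 2.313 |

The formula reproduces both solver values. The setting $\lambda=10^{-2}$ is almost optimal for small $n$, but uses $1.92$ times the optimal number of swaps at $n=20$. The setting $\lambda=10^{-1}$ is close to the optimal cost at $n=20$, but its reported error in the fixed-point distribution is eight times larger ($0.016$ against $0.002$).

Theorem 3.5 also gives a diagnostic that needs no solver. By (2), the excess cost of a sampler with the correct marginals is exactly twice its expected number of inversion-creating swaps.

## 5 Conclusion

We solved the permutation transport benchmark for all $n$ and all $\theta\ge1/2$. The solution supplies an optimal cost, policy and dual potential against which learned models can be tested at any size. For $\theta<1/2$ we determined the cost to within $1/n$, and we do not know whether (7) remains exact there. It would also be interesting to characterize the conjugation-invariant rewards that can be reached from the uniform distribution by down edges alone.

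## References

- Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Biniaz, A., et al. Token swapping on trees. arXiv:1903.06981, 2019.
- Brunswic, L., et al. A theory of non-acyclic generative flow networks. *AAAI*, 2024.
- Campion Loth, J., Levet, M., Liu, K., Stucky, E. N., Sundaram, S., and Yin, M. Permutation statistics in conjugacy classes of the symmetric group. arXiv:2301.00898, 2023.
- Chelikavada, A. and Panzo, H. Limit theorems for fixed point biased permutations avoiding a pattern of length three. arXiv:2311.04623, 2023.
- Diaconis, P. and Graham, R. L. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 39, 1977.
- Foata, D. and Zeilberger, D. Denert's permutation statistic is indeed Euler–Mahonian. *Stud. Appl. Math.*, 83, 1990.
- Guay-Paquet, M. and Petersen, T. K. The generating function for total displacement. *Electron. J. Combin.*, 21, 2014.
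- Johnson, J. R., Leader, I., and Long, E. Correlation for permutations. *J. Combin. Theory A*, 2020. arXiv:1909.03770.
- Maksimov, I., Morozov, N., Belomestny, D., and Samsonov, S. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272, 2026.
- Morozov, N., Maksimov, I., Tiapkin, D., and Samsonov, S. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*, 2025.
- Petersen, T. K. and Tenner, B. E. The depth of a permutation. *J. Comb.*, 6, 2015.
- Pinsky, R. G. The inversion statistic in derangements and in other permutations with a prescribed number of fixed points. arXiv:2505.02058, 2025.

## A Deferred Proofs

### A.1 The dual potential

Call a down edge $(\rho,p)$ *crossing* if $\rho(p)>p\ge\rho(p+1)$.

**Lemma A.1.** *All ways of sorting $\sigma$ by exchanges use the same multiset of lengths, so $\Phi$ is well defined. Along each down edge $e$, the function $\Phi$ drops by some $\chi(e)\in\{1,-1\}$. If $e$ is crossing, then $\chi(e)=1$. If $e$ is the first edge of the route of an exchange of length $\ell$, then $\chi(e)=(-1)^{\ell-1}$.*

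*Proof.* We use the path heights and nesting labels of the classical encoding of permutations by labeled Motzkin paths (Foata & Zeilberger, 1990; see also Guay-Paquet & Petersen, 2014). Everything needed about them is proved here.

**Step 1: a diagram.** For $0\le k\le n$ let
$$r_k=\#\{i\le k:\sigma(i)>k\}=\#\{i>k:\sigma(i)\le k\}.$$
For a value $c$, let $\alpha_c$ count the larger values to its left and $\beta_c$ the smaller values to its right. Then $\beta_c-\alpha_c=c-\sigma^{-1}(c)$. Put $\nu_c=\min(\alpha_c,\beta_c)$.

If $\sigma^{-1}(c)\le c$, the entries counted by $\alpha_c$ are counted by both $r_{c-1}$ and $r_c$. If $\sigma^{-1}(c)\ge c$, the same is true of $\beta_c$. Hence
$$\nu_c\le\min(r_{c-1},r_c).\tag{8}$$
If $c$ is fixed, then $\nu_c=r_{c-1}=r_c$.

Draw cells $(k,h)$ for $1\le h\le r_k$, and link $(c-1,h)$ to $(c,h)$ whenever $h\le\nu_c$. Call the connected components *strips*. We provisionally define $\Phi$ as the sum of $\varphi$ over the strip lengths.

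**Step 2: one swap.** Consider a down edge $(\rho,p)$ with $X=\rho(p)>Y=\rho(p+1)$. It lowers $\beta_X$ and $\alpha_Y$ by one and changes no other $\alpha$ or $\beta$. Exactly one of the numbers $r_k,\nu_c$ changes, and it drops by one. This number is $\nu_X$ if $X\le p$, it is $\nu_Y$ if $Y\ge p+1$, and it is $r_p$ if the edge is crossing.

A crossing edge thus deletes one cell. That cell has no links, by (8) for the new permutation, so $\chi=1$.

Any other down edge deletes one link and splits a strip into parts of lengths $\ell'$ and $\ell''$. Then $\chi=\varphi(\ell'+\ell'')-\varphi(\ell')-\varphi(\ell'')$. This equals $-1$ if both parts are odd, and $1$ otherwise.

**Step 3: one exchange.** Let $(a,b)$ be an exchange of length $\ell$. The points between $a$ and $b$ are fixed, so columns $a,\dots,b-1$ have equal height and their top cells are linked. The first $\ell-1$ edges of the route delete these links from left to right. The last $\ell$ edges are crossing and delete these cells, each of which has no links when it is deleted.

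The cells therefore formed a whole strip, and the exchange removes exactly that strip. When $\ell\ge2$, its first edge splits the strip into lengths $1$ and $\ell-1$, so $\chi=(-1)^{\ell-1}$. The identity has an empty diagram, so the lengths used in any sorting are the strip lengths. In particular, the two definitions of $\Phi$ agree. $\square$

### A.2 The routes through an edge

Suppose that the route of an exchange $(a,b)$ contains $e=(\rho,p)$. Let $Y$ be the smaller exchanged value. Then $Y\le a\le p<b$, and $\rho(i)=i+1$ for $a\le i<p$. There are two cases.

- **(N)** The edge is among the first $b-a-1$ of the route, and is not crossing. Then $(p,b)$ is an exchange of $\rho$ of length $\ell\ge2$. This determines $b$, and $Y=\rho(b)$.
- **(C)** The edge is among the last $b-a$, and is crossing. Then $Y=\rho(p+1)$. Either $b=p+1$, or else $\rho(p)=p+1$, the points $p+2,\dots,b-1$ are fixed, and $\rho(b)\ge b$.

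Conversely, undoing the earlier swaps shows that each pair $(a,b)$ satisfying these conditions gives exactly one route through $e$. The admissible $a$ form an interval $p-g\le a\le p$, where $g\ge0$ depends only on $e$.

In (4), such a route has $j=b-a-1$. Its parameter $m$ is the number of fixed points of $\rho$ outside $[p,b]$, since $\rho$ has no fixed point in $[a,p]$.

For $x\in[0,1]$ put $y=1-x$, and let $I_x$ be $J^\gamma$ with $\gamma_k=(-x)^k$. Its route weights are $(-x)^jy^m$.

**Lemma A.2.** *For $x\le1/2$,*
$$\chi(e)I_x(e)\ge\begin{cases}x^{n-2}&\text{in case (N)},\\ y^{n-2}(1-2x)&\text{in case (C)}.\end{cases}$$
*For $x>1/2$, we have $\chi(e)I_x(e)\ge0$ outside a fixed set of at most $(n-1)!/2$ edges, on which $\chi(e)I_x(e)\ge1-2x$.*

*Proof.* The sum over $a$ contributes the factor $H=\sum_{i=0}^g(-x)^i$, which lies in $[y^g,1]$.

In case (N), Lemma A.1 gives
$$\chi(e)I_x(e)=x^{\ell-1}y^mH\ge0.$$
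The route with $a=p-g$ shows that $\ell-1+g+m\le n-2$. For $x\le1/2$ we have $y\ge x$, and the bound follows.

In case (C) we have $\chi(e)=1$. Put $f=\mathrm{fix}(\rho)$. The route $(p-g,p+1)$ shows that $f+g\le n-2$. If $\rho(p)>p+1$, then $I_x(e)=y^fH\ge y^{n-2}$.

Suppose that $\rho(p)=p+1$, and let $q\ge0$ be the length of the maximal run of fixed points starting at $p+2$. The admissible $b$ are $p+1,\dots,p+1+q$, and possibly $p+2+q$. Since $x+y=1$,
$$\sum_{i=0}^q(-x)^iy^{q-i}=y^{q+1}-(-x)^{q+1}.$$
The extra value of $b$, when admissible, adds $(-x)^{q+1}$ to this sum. Therefore
$$I_x(e)=y^{f-q}H\,\big(y^{q+1}-\eta(-x)^{q+1}\big)\qquad\text{for some }\eta\in\{0,1\}.$$

For $x\le1/2$ the last bracket is at least $y^q(y-x)=y^q(1-2x)$, which gives the bound.

For $x>1/2$ the bracket can be negative only if $q$ is odd. It is then at least $y^{q+1}-x^{q+1}\ge-(x-y)(x+y)^q=1-2x$. Such an edge has $\rho(p)=p+1$, $\rho(p+1)\le p$ and $\rho(p+2)=p+2$. There are no such edges for $n=2$, and for $n\ge3$ their number is at most $\sum_{p=1}^{n-2}p\,(n-3)!=(n-1)!/2$. $\square$

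### A.3 Proof of Theorem 3.7

**Step 1: the value of $V$.** For $j\ge1$, the increment $\varphi(j+1)-\varphi(j)$ is $2$ if $j$ is even and $0$ if $j$ is odd. Hence
$$\mathbb E\,\varphi(1+G)=1+2\sum_{i\ge1}\mathbb P(G\ge2i).$$
Lemma 3.4 and (3) now give (7). Applying (2) with $\pi=\Phi$ gives
$$V\le\mathrm{OT}^\star\le|J_\theta|=V+2\sum_e\max\{\chi(e)J_\theta(e),0\}.\tag{9}$$

**Step 2: an integral representation.** Put $u=1-\theta$ and $\varepsilon=\exp(-u)-Z_n$, so that $|\varepsilon|\le u^{n+1}/(n+1)!$. Taylor's formula gives
$$k!\,(Z_k-Z_n)=\int_0^u(-x)^k\exp(x-u)\,dx+\varepsilon\,k!.$$
Let $B$ be $J^\gamma$ with $\gamma_k=k!$. By linearity in $\gamma$,
$$-n!\,Z_n\,J_\theta=\int_0^u\exp(x-u)\,I_x\,dx+\varepsilon B.\tag{10}$$

Since $\binom mr(j+m-r)!\le(j+m)!/r!$, each route weight of $B$ is at most $3(j+m)!$. Among the routes through a given edge with a given $b$, the values of $j+m$ are distinct and at most $n-2$. Their factorials therefore sum to at most $2(n-2)!$. There is one choice of $b$ in case (N), and there are at most $n-1$ in case (C). Thus
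$$0\le B(e)\le6(n-2)!\ \text{ in case (N)},\qquad 0\le B(e)\le6(n-1)!\ \text{ in case (C)}.$$

**Step 3: the range $\theta\ge1/2$.** Here $u\le1/2$, so $\exp(x-u)\ge1/2$ on $[0,u]$. We use Lemma A.2 and $n(n+1)\ge6$. In case (N),
$$\int_0^u\exp(x-u)\,\chi(e)I_x(e)\,dx\ \ge\ \frac{u^{n-1}}{2(n-1)}\ \ge\ \frac{u^{n+1}}{n-1}\ \ge\ |\varepsilon|B(e).$$
In case (C),
$$\int_0^u\exp(x-u)\,\chi(e)I_x(e)\,dx\ \ge\ \frac{u(1-u)^{n-1}}2\ \ge\ u^{n+1}\ \ge\ |\varepsilon|B(e).$$
All other edges carry no flow. By (10), $\chi(e)J_\theta(e)\le0$ on every edge. So (9) gives $\mathrm{OT}^\star=|J_\theta|=V$.

**Step 4: the range $\theta<1/2$.** By Proposition 3.3, $B$ moves mass $n!$ from the uniform distribution to the identity, and it uses only down edges. Hence $\sum_eB(e)=n!\,n(n-1)/4$.

The series for $\exp(-u)$ is alternating with decreasing terms, so $Z_n\ge Z_3\ge1/3$. Also $\int_{1/2}^1(2x-1)\,dx=1/4$. Combining (9), (10) and Lemma A.2, we obtain
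$$|J_\theta|-V\le\frac6{n!}\left(\frac{(n-1)!}{8}+\frac{n!\,n(n-1)}{4\,(n+1)!}\right)=\frac3{4n}+\frac3{2(n+1)(n-2)!}.$$
For $n\ge5$ the right side is at most $1/n$. $\square$
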